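# Beyond Rows and Columns: An Iterated-Logarithm Limit for Matrix AdaGrad

Claude

*Autonomous unpublished manuscript*

## Abstract

Row-wise and Column-wise Matrix AdaGrad attain, up to a universal constant, the regret bound of the best row or column scaling chosen in hindsight. Their derivation uses the fact that each matrix entry belongs to exactly one row and exactly one column. In this work, we determine how far this guarantee extends when the entries are scaled in overlapping groups. If each entry lies in at most $k$ groups, the best possible factor in front of the hindsight bound, allowing an additive constant, is

$$\sqrt{2\ln\ln k}+O(1).$$

The lower bound holds for every online algorithm, and an explicit algorithm attains it. Mirror descent with non-decreasing diagonal scalings, the framework behind Matrix AdaGrad, is exponentially worse: its optimal factor is $\Theta(\sqrt{\log k})$. The obstruction already appears when the row-wise geometry is nested inside itself. For $2\times2$ block matrices nested to depth $L$, the optimal factor is $\Theta(\sqrt L)$. This example also yields a Banach lattice of cotype 2 in which one-sided martingale decoupling fails.

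## 1 Introduction

The appeal of AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) rests on a competitive guarantee. The best diagonal proximal function depends on gradients that have not yet been observed. On a box, AdaGrad nevertheless attains its regret bound up to a constant factor.

Zhang, Yu and Zhao (2026) carry this principle over to matrix parameters. They attach a scaling factor to each row, split the regret bound of Online Mirror Descent (OMD) over the rows, and minimize each part separately. This gives Row-AdaGrad and, by transposition, Column-AdaGrad. They propose the same procedure as a general way to derive optimizers from richer proximal functions. The most immediate richer structures use rows and columns together, the slices of a tensor, or rows of blocks that have rows of their own. In all of these, an entry belongs to several groups and the bound no longer splits.

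In this work, we find the limit of such extensions. We allow any family of groups in which each entry lies in at most $k$ groups. We write $N_T$ for the regret bound of the best group-wise scaling in hindsight, and ask for the smallest $c$ such that some algorithm guarantees

$$R(T)\le c\,N_T+C$$

for bounded gradients, with $C$ independent of $T$. In the worst case over families, the answers are as follows.

| Algorithms | Additive term | Optimal factor $c$ |
|---|---|---|
| All | $C=0$ | $\Theta(\sqrt{\log k})$ |
| OMD with non-decreasing diagonal scalings | any constant | $\Theta(\sqrt{\log k})$ |
| All | any constant, or $o(\sqrt T)$ | $\sqrt{2\ln\ln k}+O(1)$ |

The last line is our main result. Its lower bound uses only fair random signs, from which no learner can profit. The location of later noise is chosen according to the outcome of earlier noise. This lets the comparator concentrate on the entries that happened to be lucky, while $N_T$ does not register the luck.

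For the upper bound, we first learn the group scalings by an online covering rule. Used in a quadratic proximal function, these scalings lose a factor $\sqrt{\log k}$. We then replace the quadratic by a function that is quadratic near zero and almost linear elsewhere, which moves the covering loss inside a second logarithm.

In summary, the constant-factor guarantee of Matrix AdaGrad extends to bounded overlap, but no algorithm extends it to all group structures. As the overlap grows, attaining the optimal factor requires leaving the framework of non-decreasing diagonal scalings.

## 2 Group-wise Proximal Functions

In this section, we define the geometry, compute the hindsight bound, and state the quantity to be determined.

### 2.1 Group Systems

We index the $d$ entries of a parameter array $X$ by $i$, and write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A *group system* $\mathcal S$ is a family of nonempty sets of entries that covers all entries. It has *overlap at most $k$* if the number $k_i$ of groups containing entry $i$ is at most $k$ for every $i$. Its decision set and dual norm are

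$$\mathcal X=\Big\{X:\sum_{i\in S}X_i^2\le1\ \text{ for all }S\in\mathcal S\Big\},\qquad \|Z\|_*=\max_{X\in\mathcal X}\langle Z,X\rangle .$$

Note that $\mathcal X\subseteq[-1,1]^d$ and that $\|Z\|_*$ is a non-decreasing function of the absolute values $|Z_i|$.

The rows of a matrix have overlap 1, and $\mathcal X$ is then the unit ball of the row-wise mixed $(2,\infty)$ norm. Rows and columns together have overlap 2. The slices of an order-$k$ tensor have overlap $k$.

In round $t$, the learner plays $X_t\in\mathcal X$, suffers a convex loss $f_t(X_t)$, and observes $G_t\in\partial f_t(X_t)$. If $X^*\in\mathcal X$ minimizes the total loss, the regret satisfies

$$R(T)=\sum_{t=1}^T\big(f_t(X_t)-f_t(X^*)\big)\le\sum_{t=1}^T\langle G_t,X_t-X^*\rangle .$$

Our upper bounds control the right-hand side. Our lower bounds use linear losses.

### 2.2 The Retrospectively Optimal Bound

Given a scaling factor $a_S$ for each group, define

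$$\psi_a(X)=\frac12\sum_{S}a_S\sum_{i\in S}X_i^2=\frac12\sum_i w_i(a)X_i^2,\qquad w_i(a)=\sum_{S\ni i}a_S .$$

Let $V_{T,i}=\sum_{t\le T}G_{t,i}^2$. OMD with this fixed proximal function, unit step size and $X_1=0$ has regret at most $\frac12\sum_Sa_S+\frac12\sum_iV_{T,i}/w_i(a)$. The hindsight bound $N_T$ is the best such guarantee.

**Proposition 1.** *With the square root taken entry-wise,*

$$N_T:=\inf_{a>0}\ \frac12\Big(\sum_Sa_S+\sum_i\frac{V_{T,i}}{w_i(a)}\Big)=\big\|\sqrt{V_T}\big\|_* .$$

*Proof.* Substituting $y_i=X_i^2$, the right-hand side is the maximum of the concave function $\sum_i\sqrt{y_iV_{T,i}}$ over $y\ge0$, subject to $\sum_{i\in S}y_i\le1$ for all $S$. Slater's condition holds, so there is no duality gap. Assign the multiplier $a_S/2$ to group $S$ and use $\sup_{y\ge0}(\sqrt{yV}-wy/2)=V/(2w)$. ∎

For rows, $N_T=\sum_p\sqrt{\sum_t\|G_{t,p,:}\|_2^2}$. Apart from the contribution of the stabilizer, Theorem 1 of Zhang, Yu and Zhao (2026) therefore reads $R(T)\le2\sqrt2\,N_T$.

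*Remark 1.* Rescaling $a$ shows that $N_T^2=\inf_a(\sum_Sa_S)(\sum_iV_{T,i}/w_i(a))$, which is concave in $V_T$. For independent fair signs $\sigma_t$, the inequalities of Jensen and Khintchine then give

$$\frac{N_T}{\sqrt2}\le\mathbb E\Big\|\sum_t\sigma_tG_t\Big\|_*\le\Big(\mathbb E\Big\|\sum_t\sigma_tG_t\Big\|_*^2\Big)^{1/2}\le N_T. \tag{1}$$

Thus $N_T$ is also, within a factor $\sqrt2$, the empirical Rademacher complexity of the gradient sequence.

### 2.3 The Price of Adaptation

**Definition 1.** The *price* $P(\mathcal S)$ is the infimum of all $c\ge0$ for which some online algorithm and some finite $C$ satisfy $\mathbb E R(T)\le cN_T+C$ for every $T$ and every sequence of linear losses with $|G_{t,i}|\le1$. The expectation is over the randomness of the algorithm. We write $P(k)$ for the supremum of $P(\mathcal S)$ over systems of overlap at most $k$.

We bound the price from below with the following standard observation.

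**Lemma 1.** *Fix $\mathcal S$. Suppose that, for arbitrarily large $r$, there is a martingale difference sequence $G_1,\dots,G_T$ with $T=O(r)$ and $|G_{t,i}|\le1$ such that*

$$N_T\le\nu\sqrt r\ \text{ always},\qquad \mathbb E\Big\|\sum_tG_t\Big\|_*\ge(\mu-o(1))\sqrt r .$$

*Then $P(\mathcal S)\ge\mu/\nu$. This remains true if the algorithm knows $T$ and $C$ is replaced by $o(\sqrt T)$.*

*Proof.* Every algorithm has $\mathbb E\langle G_t,X_t\rangle=0$, so its expected regret is $\mathbb E\|\sum_tG_t\|_*$. Average the claimed guarantee over the sequence, divide by $\sqrt r$, and let $r\to\infty$. ∎

## 3 Online Mirror Descent with Overlapping Groups

In this section, we determine what the framework of Matrix AdaGrad achieves for overlapping groups. After absorbing the step size, its iterates are

$$X_1=0,\qquad X_{t+1}\in\operatorname*{argmin}_{X\in\mathcal X}\Big\{\langle G_t,X\rangle+\frac12\sum_ih_{t,i}(X_i-X_{t,i})^2\Big\}. \tag{2}$$

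We call (2) a *monotone diagonal method* if each $h_{t,i}>0$ is a deterministic function of $G_1,\dots,G_t$ and is non-decreasing in $t$. Row-wise, column-wise and entry-wise AdaGrad are all of this form.

### 3.1 Deriving Group-wise AdaGrad

When an entry receives a gradient, we raise its weight as AdaGrad would. We must then divide the increase among the groups that contain it. Following online fractional covering (Alon et al., 2009; Buchbinder and Naor, 2009), we distribute half of each infinitesimal increase uniformly, and half in proportion to the current scalings. This process has a closed form.

> **Algorithm 1: Group-wise scaling**
>
> Initialize $a_S=0$ for all $S$. In round $t$:
>
> 1. For each entry $i$ with $G_{t,i}\ne0$, one at a time, put $w=w_i(a)$ and $w'=\sqrt{w^2+G_{t,i}^2}$. For every $S\ni i$, set
> $$a_S\leftarrow\frac{w'}{k_i}+\sqrt{\frac{w'}{w}}\Big(a_S-\frac w{k_i}\Big),$$
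> omitting the second term if $w=0$.
> 2. Record $w_{t,i}=w_i(a)$ for all $i$, and $A_t=\sum_Sa_S$.

When the groups are the rows, these are exactly the scaling factors of Row-AdaGrad without the stabilizer. We set $w_{0,i}=0$, use the convention $0/0=0$, and write

$$\rho=\sqrt{8(1+\ln k)} .$$

**Lemma 2.** *In Algorithm 1, every $a_S$ is non-decreasing, $w_{t,i}-w_{t-1,i}\le\sum_j|G_{t,j}|$, and*

$$\sum_{t\le T}\sum_i\frac{G_{t,i}^2}{w_{t,i}}\le2A_T,\qquad A_T\le\rho N_T .$$

*Proof.* Consider one update, for an entry $i$ with gradient $g$. For $z\in[w,w']$, let $a_S(z)$ be the update formula with $z$ in place of $w'$. Then $a_S(z)\ge0$, and

$$\sum_{S\ni i}a_S(z)=z,\qquad a_S'(z)=\frac{a_S(z)+z/k_i}{2z}>0 .$$

The update therefore increases $\sum_Sa_S$ by $w'-w\le|g|$. Moreover, $g^2/w_{t,i}\le g^2/w'\le2(w'-w)$. This proves every claim except the last.

Fix positive comparison scalings $\bar a$ and put $\bar w_i=w_i(\bar a)$. Define

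$$\phi_S(a)=\int_0^{\min\{a,\bar a_S\}}\min\{k,\bar a_S/s\}\,ds\ \le\ (1+\ln k)\,\bar a_S .$$

We claim that, for almost every $z\in[w,w']$,

$$1\le\frac{2z}{\bar w_i}+\frac1z\sum_{S\ni i}\phi_S'(a_S(z))\Big(a_S(z)+\frac z{k_i}\Big). \tag{3}$$

If $2z\ge\bar w_i$, the first term suffices. If some $S\ni i$ has $a_S(z)<\bar a_S/k$, that group contributes at least $k/k_i\ge1$. In the remaining case, the second term is at least

$$\frac1z\sum_{S\ni i:\ a_S(z)<\bar a_S}\bar a_S\ \ge\ \frac{\bar w_i-z}{z}\ \ge\ 1 .$$

The second term of (3) equals $2\frac{d}{dz}\sum_S\phi_S(a_S(z))$. Integrating (3) and summing over all updates gives

$$A_T\le\sum_i\frac{V_{T,i}}{\bar w_i}+2(1+\ln k)\sum_S\bar a_S .$$

After rescaling $\bar a$, the infimum of the right-hand side is $\rho N_T$. ∎

Now run (2) with $h_{t,i}=\delta+w_{t,i}/\sqrt2$, where $\delta\ge0$. The optimality condition and Young's inequality give the usual one-step bound

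$$\langle G_t,X_t-X^*\rangle\le\frac12\sum_ih_{t,i}\Big[(X_i^*-X_{t,i})^2-(X_i^*-X_{t+1,i})^2\Big]+\frac12\sum_i\frac{G_{t,i}^2}{h_{t,i}} .$$

It also holds for $\delta=0$, since $h_{t,i}=0$ implies $G_{t,i}=0$. On each group, $\sum_{i\in S}(X_i^*-X_{t,i})^2\le4$. Summation by parts therefore bounds the total of the first terms by $\delta d/2+\sqrt2A_T$. By Lemma 2, the last terms total at most $\sqrt2A_T$. We obtain the following theorem.

**Theorem 1.** *For every group system of overlap at most $k$, this method satisfies*

$$R(T)\le8\sqrt{1+\ln k}\;N_T+\delta d/2 .$$

### 3.2 The Limit of Monotone Diagonal Scaling

The dependence on $k$ in Theorem 1 is optimal in two senses.

**Theorem 2.** *For every $D\ge1$, there is a system with at most $2^D$ groups on which the following hold.*

1. *If a monotone diagonal method satisfies $R(T)\le cN_T+C$ for all $T$ and all linear losses with $|G_{t,i}|\le1$, then $c\ge\sqrt D/32$.*
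2. *If any online algorithm satisfies $\mathbb ER(T)\le cN_T$ for all such losses, then $c\ge\sqrt D/(2e)$.*

The proof is given in Appendix A. Taking $D=\lfloor\log_2k\rfloor$ establishes the first two lines of the table in Section 1.

## 4 Lower Bounds for All Algorithms

Theorem 2 leaves open whether a different algorithm, with an additive constant, could restore a universal factor. In this section, we show that none can.

### 4.1 Rows inside Rows: A Motivating Example

Define a norm on $2^L\times2^L$ matrices by applying the row-wise mixed norm recursively to $2\times2$ blocks:

$$\|x\|_{(0)}=|x|,\qquad \|X\|_{(L)}=\max_{p=1,2}\Big(\|X^{p1}\|_{(L-1)}^2+\|X^{p2}\|_{(L-1)}^2\Big)^{1/2}.$$

The dual norm follows the same recursion, with the maximum replaced by a sum. The unit ball is the decision set of a group system $\mathcal S_L$. A group is obtained by choosing a block row and then one group in each of its two blocks, so there are $2^{2^L-1}$ groups.

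Fix an odd integer $r$, and let $m_r$ be the expected absolute value of a sum of $r$ independent fair signs. We construct a martingale difference sequence of length $T=(2^L-1)r$, with entries in $[-1,1]$, and random nonnegative matrices $U$ and $Y$ determined by its signs. With $M=-\sum_tG_t$, they will satisfy

$$\|U\|_*=\|Y\|_{(L)}=\langle U,Y\rangle=1,\qquad V_{T,i}\le Lr\,U_i^2,\qquad \mathbb E\langle M,Y\rangle=\frac{L\,m_r}8 . \tag{4}$$

For $L=0$, take the empty sequence and $U=Y=1$. For $L\ge1$, perform three steps with independent randomness.

1. In block $(1,1)$, play a depth-$(L-1)$ sequence multiplied by $\frac12$. Let $U',Y',M'$ be its matrices before scaling.
2. In the same block, play $-\frac12\sigma_1U',\dots,-\frac12\sigma_rU'$ with fair signs $\sigma_j$. Let $Z=\sum_j\sigma_j$.
3. Play another depth-$(L-1)$ sequence, with matrices $U'',Y'',M''$. If $Z>0$, place it in block $(2,1)$ and multiply it by $\frac12$. If $Z<0$, place it in block $(1,2)$ and multiply it by $\frac{\sqrt3}2$.

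Define

$$U=\begin{pmatrix}\frac12U'&0\\ \frac12U''&0\end{pmatrix},\quad Y=\begin{pmatrix}Y'&0\\ Y''&0\end{pmatrix}\qquad\text{if }Z>0,$$

$$U=\begin{pmatrix}\frac12U'&\frac{\sqrt3}2U''\\0&0\end{pmatrix},\quad Y=\begin{pmatrix}\frac12Y'&\frac{\sqrt3}2Y''\\0&0\end{pmatrix}\qquad\text{if }Z<0 .$$

The first two assertions of (4) follow directly by induction. For the third, observe that

$$\langle M,Y\rangle=\begin{cases}\frac12\langle M',Y'\rangle+\frac12\langle M'',Y''\rangle+\frac12Z,&Z>0,\\[2pt] \frac14\langle M',Y'\rangle+\frac34\langle M'',Y''\rangle+\frac14Z,&Z<0.\end{cases}$$

The two inner products are independent of $Z$, and their coefficients sum to one in both cases. The expectation therefore grows by $(\frac12-\frac14)\frac{m_r}2=\frac{m_r}8$ at each level. This proves (4).

By (4), we have $N_T\le\sqrt{Lr}$ and $\mathbb E\|M\|_*\ge Lm_r/8$. Since $m_r/\sqrt r\to\sqrt{2/\pi}>8/11$, Lemma 1 gives the following theorem.

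**Theorem 3.** *The nested row-wise system satisfies $P(\mathcal S_L)\ge\sqrt L/11$.*

In this example, a lucky block keeps its row to itself, while an unlucky block has to share it. Both outcomes leave the dual norm of $U$ unchanged. The comparator's advantage grows linearly in the depth, whereas the bound on $N_T$ grows as its square root.

*Remark 2.* The concavity in Remark 1 says that $\|\cdot\|_*$ is a 2-concave lattice norm with constant 1. For $r=1$, the construction is a dyadic martingale with $\mathbb E\|\sum_tG_t\|_*\ge L/8$. By (1), multiplying its increments by fresh independent signs reduces its $L^2$ norm to at most $\sqrt L$. The $\ell_2$-sum of these spaces is therefore a 2-concave Banach lattice, hence of cotype 2, that fails the one-sided decoupling inequality $\mathrm{UMD}^-$ even for dyadic martingales.

### 4.2 A Construction with the Sharp Leading Constant

Theorem 3 already has order $\sqrt{\ln\ln k}$. To obtain the exact leading constant, we let the comparator select the luckiest of many directions at each stage.

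Fix integers $b\ge2$ and $\ell\ge1$, and put $q=b\ell$ and $D=b\ell^2$. Take the complete $b$-ary tree of depth $D$, and create $q$ entries, called *copies*, for every edge. A *side edge* of a root-to-leaf path $\pi$ is an edge that starts at a node of $\pi$ but does not belong to $\pi$. For each path $\pi$ and each $j\le q$, define

$$S_{\pi,j}=\{\text{the $j$-th copy of each edge of }\pi\}\ \cup\ \{\text{all copies of each side edge of }\pi\}.$$

There are $qb^D$ groups.

**The gradients.** Start at the root and spend $r$ rounds at each internal node visited. In each round, draw an independent fair sign for each of the $b$ outgoing edges, and give this gradient to all copies of that edge. Then follow an edge whose sum of signs is smallest. This produces a path $\pi$ after $T=Dr$ rounds.

**The hindsight bound.** We have $V_{T,i}=r$ on the $Dq$ copies of path edges and on the $D(b-1)q$ copies of side edges. All other entries have $V_{T,i}=0$. For $X\in\mathcal X$, adding the constraints of $S_{\pi,1},\dots,S_{\pi,q}$ gives

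$$\sum_{\text{path}}X_i^2+q\sum_{\text{side}}X_i^2\le q .$$

By Proposition 1 and the Cauchy–Schwarz inequality,

$$N_T\le\sqrt{r\,q\,\big(Dq+D(b-1)\big)}\le\sqrt{rDq(q+b)} .$$

**The comparator.** Let $Y$ equal $(D+q)^{-1/2}$ on all copies of the edges of $\pi$, and zero elsewhere. Consider any group $S_{\pi',j}$. It contains one copy of each edge common to $\pi$ and $\pi'$. If the paths separate, it also contains the $q$ copies of the first edge of $\pi$ that leaves $\pi'$, and no copy of any later edge of $\pi$. The group thus meets the support of $Y$ in at most $D+q$ entries, so $Y\in\mathcal X$.

Let $\gamma_b$ be the expected maximum of $b$ independent standard Gaussians. The normalized sums of signs have bounded second moments, so the central limit theorem gives

$$\mathbb E\Big\|\sum_tG_t\Big\|_*\ge\mathbb E\Big\langle-\sum_tG_t,Y\Big\rangle=\frac{Dq}{\sqrt{D+q}}\,(\gamma_b+o(1))\sqrt r\qquad(r\to\infty).$$

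Lemma 1 now yields

$$P(\mathcal S)\ge\gamma_b\sqrt{\frac D{D+q}\cdot\frac q{q+b}}=\gamma_b\,\frac\ell{\ell+1}.$$

For large $k$, choose $b=\lfloor\ln k/(\ln\ln k)^4\rfloor$ and $\ell=\lceil\ln b\rceil$. Then $\ln(qb^D)\le2b\ell^3\le\ln k$, so there are at most $k$ groups. It is classical that $\gamma_b=\sqrt{2\ln b}-o(1)$ (Cramér, 1946). Since $\ln b=\ln\ln k-O(\ln\ln\ln k)$, we obtain the following theorem.

**Theorem 4.** *As $k\to\infty$,*

$$P(k)\ge\sqrt{2\ln\ln k}-o(1).$$

*This holds for systems with at most $k$ groups in total, for randomized algorithms that know $T$, and with any additive term $o(\sqrt T)$.*

## 5 Deriving an Algorithm That Attains the Limit

In this section, we match Theorem 4 up to an additive constant. We assume $|G_{t,i}|\le1$ throughout.

### 5.1 A Proximal Function with Almost Linear Tails

By Lemma 2, multiplying the weights $w_{t,i}$ by $\rho$ reduces the dual-norm term to $O(N_T)$. A quadratic proximal function would then cost $\rho^2N_T$. We need a function that has the same curvature near zero but depends only logarithmically on an excessive weight.

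For $0<\varepsilon\le1/8$, define

$$F(u)=\sqrt{\ln(1+u^2)},\qquad \psi(x;v,w)=(1+4\varepsilon)\int_0^{|x|}\sqrt v\;F\Big(\frac{ws}{\sqrt v}\Big)\,ds . \tag{5}$$

Functions with this growth come from parameter-free online learning (McMahan and Orabona, 2014; Jacobsen and Cutkosky, 2022). Here the curvature at the origin will be supplied by Algorithm 1.

Put $K=e^{1/(2\varepsilon)}$. Fix $v_0\ge1/\varepsilon$ such that $\ln(1+v^3)\le\varepsilon^2v/16$ for all $v\ge v_0$. The following one-step inequality is proved in Appendix B.

**Lemma 3.** *For $v,w>0$, the function $\psi$ is twice continuously differentiable and strictly convex in $x$, and non-decreasing in $v$ and $w$. Suppose that $v\ge v_0$ and $w\le v^2$, and let $B$ be the Bregman divergence of $\psi(\cdot\,;v,w)$. Then, for all $x,y,g\in[-1,1]$,*

$$g(y-x)\le B(x;y)+\psi(x;v+g^2,w)-\psi(x;v,w)+\frac{2Kg^2}{w}.$$

We use $\psi$ in the follow-the-regularized-leader update.

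> **Algorithm 2: Group-wise AdaGrad with almost linear tails**
>
> Set $\lambda=\sqrt{7+2\ln(1+\ln k)}$, $\ \varepsilon=1/(8\lambda)$ and $\beta=4K\rho$. For $t=0,1,2,\dots$:
>
> 1. Obtain $w_{t,i}$ from Algorithm 1, and set
> $$v_{t,i}=v_0+V_{t,i},\qquad W_{t,i}=\min\{\beta(w_{t,i}+d),\ v_{t,i}^2\}.$$
> 2. Set $\Psi_t(X)=\sum_i\psi(X_i;v_{t,i},W_{t,i})$.
> 3. Play the minimizer $X_{t+1}$ over $\mathcal X$ of $J_t(X)=\sum_{s\le t}\langle G_s,X\rangle+\Psi_t(X)$.

### 5.2 Regret Analysis

Since $X_t$ minimizes $J_{t-1}$ over a convex set,

$$J_{t-1}(X_{t+1})\ge J_{t-1}(X_t)+B_{\Psi_{t-1}}(X_{t+1};X_t).$$

Apply Lemma 3 to each entry, with $x=X_{t+1,i}$ and $y=X_{t,i}$. As $W_{t,i}\ge W_{t-1,i}$, we get

$$\begin{aligned}J_t(X_{t+1})-J_{t-1}(X_t)&\ge\langle G_t,X_{t+1}\rangle+B_{\Psi_{t-1}}(X_{t+1};X_t)+(\Psi_t-\Psi_{t-1})(X_{t+1})\\&\ge\langle G_t,X_t\rangle-2K\sum_i\frac{G_{t,i}^2}{W_{t-1,i}} .\end{aligned}$$

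Summing, and using $J_0(X_1)=0$ and $J_T(X_{T+1})\le J_T(X^*)$, gives

$$R(T)\le\Psi_T(X^*)+2K\sum_{t\le T}\sum_i\frac{G_{t,i}^2}{W_{t-1,i}} . \tag{6}$$

**The dual-norm term.** Lemma 2 gives $w_{t-1,i}+d\ge w_{t,i}$, and we have $v_{t,i}\le2v_{t-1,i}$. Hence

$$\frac{G_{t,i}^2}{W_{t-1,i}}\le\frac{G_{t,i}^2}{\beta w_{t,i}}+2\Big(\frac1{v_{t-1,i}}-\frac1{v_{t,i}}\Big).$$

By Lemma 2 again, the second term of (6) is at most

$$2K\Big(\frac{2\rho N_T}\beta+\frac{2d}{v_0}\Big)\le N_T+Kd .$$

**The proximal term.** Put

$$p_i=|X_i^*|\sqrt{v_{T,i}},\qquad u_i=\frac{W_{T,i}|X_i^*|}{\sqrt{v_{T,i}}},\qquad \bar N=N_T+d\sqrt{v_0}+d^2 .$$

Proposition 1 gives $\sum_ip_i\le\bar N$. Since $X^*\in\mathcal X$, we also have $\sum_iw_{T,i}(X_i^*)^2\le A_T$, and so

$$\sum_ip_iu_i=\sum_iW_{T,i}(X_i^*)^2\le\beta(A_T+d^2)\le\beta\rho\bar N .$$

The function $F$ is increasing and is bounded by $\sqrt{2\ln(1+u)}$, which is concave, increasing and zero at the origin. Apply Jensen's inequality with weights $p_i/\bar N$, placing the remaining weight at $u=0$. This yields

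$$\Psi_T(X^*)\le(1+4\varepsilon)\sum_ip_iF(u_i)\le(1+4\varepsilon)\,\bar N\sqrt{2\ln(1+\beta\rho)} .$$

The covering loss now appears only inside the logarithm. Since $\beta\rho=32K(1+\ln k)$ and $2\ln33<7$,

$$2\ln(1+\beta\rho)\le\lambda^2+1/\varepsilon=\lambda^2+8\lambda\le(\lambda+4)^2 .$$

The total coefficient of $N_T$ in (6) is therefore at most

$$\Big(1+\frac1{2\lambda}\Big)(\lambda+4)+1\le\lambda+6.3\le\sqrt{2\ln(1+\ln k)}+9,$$

where we used $\lambda\ge\sqrt7$. We have proved the following theorem.

**Theorem 5.** *For every group system on $d$ entries with overlap at most $k$, every $T$, and all convex losses with $|G_{t,i}|\le1$, Algorithm 2 satisfies*

$$R(T)\le\Big(\sqrt{2\ln(1+\ln k)}+9\Big)N_T+C,$$

*where $C=(\lambda+6)(d\sqrt{v_0}+d^2)+Kd$ does not depend on $T$.*

Together with Section 4, this determines the price.

**Corollary 1.**

1. *$P(k)=\sqrt{2\ln\ln k}+O(1)$ as $k\to\infty$.*
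2. *$\sqrt L/11\le P(\mathcal S_L)\le\sqrt{2L\ln2}+9$.*
3. *The largest price of a group system on $d$ entries is $\Theta(\sqrt{\log d})$.*

*Proof.* The first claim combines Theorems 4 and 5. For the second, combine Theorems 3 and 5, noting that $k=2^{2^L-1}$ satisfies $1+\ln k\le2^L$. For the third, every system has overlap at most $2^{d-1}$, so its price is at most $\sqrt{2\ln d}+9$. The lower bound follows from the construction for $\mathcal S_L$ with $L=\lfloor\log_4d\rfloor$, placing the unused entries in singleton groups. ∎

## 6 Related Work

Competing with the best diagonal regularizer in hindsight goes back to Duchi et al. (2011) and McMahan and Streeter (2010). The latter obtain constant ratios on boxes and $\ell_p$ balls. Adaptive scaling on disjoint groups is analyzed by Zheng and Kwok (2019) and by Zhang, Yu and Zhao (2026). Xie et al. (2025) and Kovalev (2026) obtain constant-factor guarantees for families of preconditioners with algebraic closure properties, which overlapping groups generally lack. Gupta et al. (2026) use an experts algorithm to compete with the best mirror map in a finite portfolio, whereas $N_T$ optimizes over all combinations of group scalings.

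Our decision sets are quadratically convex. On such sets, Levy and Duchi (2019) show that a suitable fixed diagonal scaling is minimax optimal. Theorems 3 and 4 show that the bound of the best scaling cannot in general be attained online within a universal constant.

Foster et al. (2017) connect regret bounds in terms of empirical Rademacher complexity to martingale decoupling, and Lemma 1 is the easy direction of that connection. Garling (1990) studied the one-sided inequalities and, building on Bourgain (1983), showed that finite cotype does not suffice for them. Geiss (1999) and Cox and Geiss (2018) study their constants further. The idea of nesting mixed norms to obtain counterexamples is taken from Qiu (2012), who used it for the UMD constant. We are not aware of an earlier 2-concave example as in Remark 2.

Our upper bound combines two known ideas. The multiplicative rule in Algorithm 1 and its logarithmic potential come from online covering (Alon et al., 2009; Buchbinder and Naor, 2009). The shape of (5), and the use of a growing regularizer to pay for instability, come from parameter-free learning (McMahan and Orabona, 2014; Cutkosky and Orabona, 2018; Jacobsen and Cutkosky, 2022; Zhang et al., 2024). Applied entry by entry, those methods give factors of order $\sqrt{\log d}$ or $\sqrt{\log(dT)}$, with iterates that need not lie in $\mathcal X$. Theorem 5 keeps the iterates feasible and replaces the dimension by $\ln k$, which is smaller than $d$ and often far smaller.

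## 7 Conclusion

In this work, we determined how far the hindsight guarantee of Matrix AdaGrad extends beyond disjoint rows or columns. For overlap $k$, monotone diagonal mirror descent loses a factor $\Theta(\sqrt{\log k})$, while the optimal algorithm loses $\sqrt{2\ln\ln k}+O(1)$. Nesting the row-wise norm inside itself is enough to make the loss unbounded.

These are worst-case statements about the leading term of the regret. We have not optimized the additive constant in Theorem 5, and each step of Algorithm 2 requires a convex minimization over $\mathcal X$. The price of particular systems, such as nested rows with wide blocks, remains open.

## Appendix A. Proof of Theorem 2

The entries are the internal nodes of the complete binary tree of depth $D$. Each root-to-leaf path defines a group, consisting of the nodes at which it turns left. We discard the empty group.

Both parts of the proof use the following facts.

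- The nodes at which a path turns right meet each group at most once, since a common node must be where the two paths separate. The indicator of these nodes therefore belongs to $\mathcal X$.
- If $V_T=V'+V''$, with both terms nonnegative and $V'$ supported in one group, then Proposition 1 gives

$$N_T\le\Big(\sum_iV_i'\Big)^{1/2}+\sum_i\sqrt{V_i''}. \tag{7}$$

### A.1 Monotone diagonal methods

The method is deterministic, so we may construct the gradient sequence by simulating it. First play $G_1=0$, which fixes $h_1$ and leaves the iterate at zero. Fix $\Lambda>0$ and put $\xi=1/(8D)$. Choose $\tau\in(0,1]$ such that $\Lambda/\tau$ is an integer and $\tau/h_{1,i}\le\xi$ for all $i$.

We walk down from the root. At a node $i$, every gradient is $\pm\tau$ on entry $i$ and zero elsewhere. Write $x_t=X_{t,i}$ and $\alpha_t=1/h_{t,i}$. The sequence $\alpha_t$ is non-increasing, and $\tau\alpha_t\le\xi$. A visit has up to three stages.

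1. Play $-\tau$ as long as $x_t<1/2$, for at most $\Lambda/\tau$ rounds. If all these rounds are played, turn right and skip the other stages.
2. Play $(\Lambda/\tau)^2$ pairs $(-\tau,+\tau)$.
3. Play $+\tau$ as long as $x_t>\xi$, and then turn left. If this stage lasts $8D^2\Lambda/\tau$ rounds, stop the whole sequence instead.

**The constraint is never active.** We check by induction that the unconstrained step $x_{t+1}=x_t-\alpha_tG_{t,i}$ is feasible. Under these steps, stage 1 ends at a value $\bar x\le1/2+\xi$. During stage 2, $x_t-\bar x$ is an alternating sum of non-increasing terms, so it lies in $[0,\xi]$. A completed stage 3 ends in $(0,\xi]$.

Thus the current node and the earlier right turns have values in $[0,3/4]$, and each group contains at most one of them. The earlier left turns have values in $[0,\xi]$, and all other entries vanish. Every group has squared norm at most $9/16+D\xi^2<1$.

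**The regret.** Take as comparator the indicator of the right turns. At a right turn, it gains $\Lambda$ while the method gains at most $\Lambda/2$. Such a node contributes at least $\Lambda/2$.

At a completed left turn, $\bar x\ge1/2$. Let $\alpha$ be the value of $\alpha_t$ in the last round of stage 2.

- In stage 1, the method gains $\tau x_t=x_t(x_{t+1}-x_t)/\alpha_t\le(x_{t+1}^2-x_t^2)/(2\alpha)$ per round. Its total gain is at most $\min\{\bar x^2/(2\alpha),\ \Lambda/2\}$.
- In stage 2, a pair starting in round $t$ costs $\tau^2\alpha_t$. The total loss is at least $\Lambda^2\alpha$.
- In stage 3, it loses $\tau x_t=x_t(x_t-x_{t+1})/\alpha_t\ge(x_t^2-x_{t+1}^2)/(2\alpha)$ per round. The total loss is at least $(\bar x^2-\xi^2)/(2\alpha)$.

If $\alpha\ge1/(8\Lambda)$, the net loss is at least $\Lambda/8-4\xi^2\Lambda\ge\Lambda/16$. Otherwise, it is at least $4\Lambda(\frac14-\frac1{64})-\Lambda/2\ge\Lambda/16$.

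If the sequence is stopped early, its last node contributes at least $D\Lambda-\Lambda/2$, and the earlier nodes contribute nonnegative amounts. In every case, $R(T)\ge D\Lambda/16$.

**The hindsight bound.** The nodes that reach stage 2 lie in one group, and that stage adds $2\Lambda^2$ to $V_{T,i}$ at each of them. By (7),

$$N_T\le\Lambda\sqrt{2D}+D\sqrt{\tau\Lambda(1+8D^2)}\le2\Lambda\sqrt D$$

when $\tau$ is small enough. The assumed guarantee gives $D\Lambda/16\le2c\Lambda\sqrt D+C$. Letting $\Lambda\to\infty$ proves $c\ge\sqrt D/32$. ∎

### A.2 Guarantees without an additive term

Walk down the same tree, placing gradients only on the current node. In each round, with probability $1/(D+1)$, play $+1$ and turn left. Otherwise play $-1/D$. After $D$ negative gradients at the same node, turn right. Pad the sequence with zeros to length $D^2$.

The gradients have conditional mean zero, so every algorithm has expected loss zero. Each turn is to the right with probability $(1+1/D)^{-D}\ge1/e$, and the indicator of the right turns gains 1 at each of them. Hence $\mathbb ER(T)\ge D/e$.

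The gradients $+1$ occur at distinct nodes of one group. The other gradients add at most $1/D$ to $V_{T,i}$ at each of $D$ nodes. By (7), $N_T\le2\sqrt D$, and therefore $c\ge\sqrt D/(2e)$. ∎

## Appendix B. Proof of Lemma 3

The ratio $F(u)/u$ is non-increasing and at most 1, because the same is true of $\ln(1+s)/s$. We also have $F(u)^2\ge u^2/(1+u^2)$ and $F'(u)=u/((1+u^2)F(u))$, which extends continuously to $F'(0)=1$. Consequently,

$$\frac1{F'(u)}\le1+uF(u),\qquad uF'(u)\le\min\Big\{F(u),\frac1{F(u)}\Big\}\le1 . \tag{8}$$

Write $\kappa=1+4\varepsilon$ and $u=w|x|/\sqrt v$. Then $\partial_x^2\psi=\kappa wF'(u)$ is positive and continuous. Monotonicity in $w$ follows because $F$ is increasing. Monotonicity in $v$ follows because $F(u)/u$ is non-increasing.

**The Bregman divergence.** Define $\chi(x)=(1+uF(u))/(\kappa w)$. By (8), $\partial_x^2\psi\ge1/\chi$. On $[-1,1]$ we have $u\le v^{3/2}$, so (8) and the choice of $v_0$ give

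$$|\chi'(x)|\le\frac{2F(u)}{\kappa\sqrt v}\le2\sqrt{\frac{\ln(1+v^3)}v}\le\frac\varepsilon2 .$$

Let $\Delta=|x-y|$ and $H=\chi(x)+\varepsilon\Delta/2$. Taylor's theorem gives $B(x;y)\ge\Delta^2/(2H)$. By the arithmetic–geometric mean inequality,

$$(1+\varepsilon)|g|\Delta\le\frac{\Delta^2}{2H}+\frac{(1+\varepsilon)^2g^2H}2\le B(x;y)+\frac{(1+\varepsilon)^2g^2\chi(x)}2+\varepsilon|g|\Delta .$$

The last step uses $(1+\varepsilon)^2\le4$ and $|g|\le1$. Hence

$$g(y-x)-B(x;y)\le\frac{g^2}w\cdot\frac{(1+\varepsilon)^2}{2\kappa}\big(1+uF(u)\big). \tag{9}$$

**The growth of the proximal function.** Let $\Gamma(u)=\int_0^uF(s)\,ds$. Then $\psi=\kappa(v/w)\Gamma(u)$, and

$$\partial_v\psi=\frac\kappa w\Big(\Gamma(u)-\frac{uF(u)}2\Big).$$

If $s\ge K$, then $F(s)^2\ge1/\varepsilon$, and (8) gives $sF'(s)\le\varepsilon F(s)$. For $s<K$, it gives $sF'(s)\le1$. Therefore

$$uF(u)-\Gamma(u)=\int_0^usF'(s)\,ds\le\varepsilon uF(u)+K,$$

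and so $\partial_v\psi\ge\frac\kappa w\big((\frac12-\varepsilon)uF(u)-K\big)$.

For $v'\in[v,v+1]$, the corresponding value $u'=u\sqrt{v/v'}$ satisfies

$$u'F(u')\ge\frac v{v'}\,uF(u)\ge(1-\varepsilon)\,uF(u).$$

Integrating from $v$ to $v+g^2$ yields

$$\psi(x;v+g^2,w)-\psi(x;v,w)\ge\frac{g^2}w\Big(\frac{\kappa(1-2\varepsilon)(1-\varepsilon)}2\,uF(u)-\kappa K\Big). \tag{10}$$

**Combining the bounds.** Since $\varepsilon\le1/8$, we have $\kappa(1-\varepsilon)\ge\kappa(1-2\varepsilon)\ge1+\varepsilon$. The coefficient of $uF(u)$ in (10) is thus at least its coefficient in (9). Subtracting (10) from (9) leaves at most

$$\frac{g^2}w\Big(\frac{(1+\varepsilon)^2}{2\kappa}+\kappa K\Big)\le\frac{g^2}w\Big(\frac12+\frac32K\Big)\le\frac{2Kg^2}w .\qquad∎$$
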